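# Unilateral Variance-based Pricing with Linear Prices Can Force Unbounded Markups in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Dierks and Seuken studied a duopoly in which providers may charge prices that are linear in the variance of a user's demand. If only one provider does so, pure equilibria typically do not exist. We analyze the mixed equilibria of this game for costs proportional to the average variance of a provider's users. An equilibrium with bounded prices always exists. We construct markets with identical costs in which *every* equilibrium gives *each* provider an arbitrarily large multiple of the cost $\mu$ of serving the whole market. Profits there are proportional to the largest variance $T$ in the population. If the fixed price is capped at $v\ge T$, the worst-case profit with identical costs is $\Theta(\sqrt{v\mu})$. Without a cap, our construction is optimal up to a logarithmic factor among equilibria with bounded prices. If the fixed-price provider has proportionally higher costs, even the best equilibrium can cost $\Omega(T/\mu)$ times as much as under fixed prices, and this is tight.

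## 1 Introduction

In electricity, mobile data and cloud computing markets, users with volatile demand are expensive to serve, because capacity has to be held in reserve for them. A provider can pass this cost on by making his price depend on a user's variance. Some provider has to be the first to do so, and he will then face a rival who still charges everybody the same. We ask how well competition works in this situation.

**Variance-based Pricing.** Dierks and Seuken [2020] call a provider *innovative* if his price may depend linearly on variance, and *conservative* if it is constant. They show that two providers of the same kind with identical, split-convex costs earn nothing in pure equilibrium. They also show that welfare weakly increases when both innovate. With a single innovator, pure equilibria typically disappear. For that case, they give conditions under which the innovator can guarantee himself a higher profit. They also observe numerically, letting the innovator commit to his prices, that welfare can fall and that the rival may prefer to stay conservative. This leaves open whether these effects occur in equilibrium and how large they can be.

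**Overview of our Approach.** We study mixed equilibria of the simultaneous game, with costs proportional to average variance. Our markets consist of an arbitrary continuous population of low-variance users and a very small group of very volatile users. With identical costs, both providers earn $\Omega(T)$ in every equilibrium, although the total cost $\mu$ stays bounded as $T$ grows (Theorem 2 and Corollary 1).

The reason is a feedback loop. To select the cheaper ordinary users, the innovator wants a slope comparable to the market's price level. Linearity then forces him to quote enormous prices to the volatile users. They become lucrative for his rival, who stops offering low prices. The price level rises, and so does the desired slope. The loop ends only when prices are so high that the small group matters to the innovator himself.

We also prove that equilibria exist (Theorem 1) and bound profits from above (Theorem 3). The bounds match up to constants under a price cap, and up to a logarithm for equilibria with bounded prices otherwise. Finally, we determine the order of the worst-case welfare loss in the best equilibrium (Theorem 4). The constants in our lower bounds are extremely small, so these results are asymptotic.

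Apart from Dierks and Seuken, the closest work is that of Engelbrecht-Wiggans, Milgrom and Weber [1983] on an informed bidder facing an uninformed one. It solves our identical-cost game when the innovator may use *arbitrary* price functions. The conservative provider then earns nothing and the innovator at most $\mu$, so our effect is caused by linearity. Baye and Morgan [1999] obtain high profits in mixed Bertrand equilibria with unbounded prices, but their game retains its competitive equilibrium. With zero costs and bounded valuations, profits vanish under any market segmentation [Xu, Zhang and Zhao, 2026]. Fishburn, Odlyzko and Siders [1997] and Griva and Vettas [2015] study competition with fixed fees and usage charges among users who differ in volume. Our volatile users resemble the captive customers of Varian [1980], except that the rival's pricing rule is what makes them captive. Our square-root bound parallels the profits in the $\epsilon$-equilibria of Baye and Morgan [2004].

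## 2 Preliminaries

### 2.1 Formal Model

There is a unit mass of users with unit demand. A user's type $t$ encodes her variance and has density $f$ and cdf $F$. Types lie in $[0,T]$, where $T$ is the largest point of the support. We write
$$Q=1-F,\qquad \mu=\mathbb E[t],\qquad d=\mathbb E[(t-\mu)^+]=\mathbb E[(\mu-t)^+]\le\mu .$$

Provider 1's cost per user is the average type of his users. Provider 2's is $\gamma\ge1$ times the average type of his users. Equivalently, type $t$ costs them $t$ and $\gamma t$, respectively. Costs are *identical* if $\gamma=1$. These costs are increasing and split-convex in the sense of Dierks and Seuken.

Provider 1 is innovative and chooses a *line* $\rho(t)=a+bt$ with $a,b\in\mathbb R$. Provider 2 is conservative and simultaneously chooses a real price $p\le v$. Each user buys from the cheaper provider. We allow any cap $v\in[\gamma T,\infty]$. The original model is $v=\infty$, while a finite $v$ may represent the users' value or a regulated maximum.

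### 2.2 Equilibrium Concept

A positive mass of users is indifferent only if $\rho\equiv p$, which we call a *tie*. A *tie-breaking rule* $\sigma$ measurably assigns to each tie the profits of some, possibly fractional, division of the users.

**Definition 1.** A *(mixed) Bayes-Nash equilibrium* (BNE) consists of a distribution $\alpha$ over lines, a distribution $G$ over prices and a tie-breaking rule $\sigma$, such that the expected profits $\pi_1,\pi_2$ are finite and neither provider gains by deviating. It is *bounded* if $\bar p=\sup\operatorname{supp}G<\infty$.

If $\gamma\mu\ge T$, it is a BNE for both providers to charge $\gamma\mu$ and for all users to join provider 1. Indeed, provider 1 then serves every type without loss at the highest price he can obtain, and provider 2 loses money by undercutting. **Unless stated otherwise, we assume $\gamma\mu<T$.** This always holds with identical costs.

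Let $X=\rho(t)$ be the *quote* of a random line $\rho\sim\alpha$ to an independent random user, and define
$$S(x)=\Pr(p>x),\qquad H(x)=\Pr(X>x),\qquad \Lambda=\pi_1+\mu,\qquad B=\pi_2+\gamma\mu .$$
For a fixed line, $\mathbb E_t$ is the expectation over types, and we abbreviate $\rho(t)$ to $\rho$ inside it.

## 3 Profit Analysis of the Benchmarks

Let costs be identical. If both providers are conservative, it is an equilibrium for both to charge $\mu$. If both are innovative, it is an equilibrium for both to charge $\rho(t)=t$. In either case, all pure equilibria have zero profits [Dierks and Seuken, 2020, Propositions 1 and 3]. The third benchmark is also known.

**Proposition 1** (Engelbrecht-Wiggans, Milgrom and Weber). *If $\gamma=1$ and provider 1 may use any measurable price function, there is an equilibrium with $\pi_1\le\mu$ and $\pi_2=0$.*

*Proof.* Let $m(\theta)=\mathbb E[t\mid t>\theta]$. Provider 1 charges $m(t)$, and provider 2 charges $m(t')$ for an independent type $t'$. The price $m(\theta)$ wins provider 2 the types above $\theta$ and earns zero. Quoting $m(\theta)$ to type $t$ earns provider 1 the amount $\int_\theta^T(s-t)f(s)\,ds$, which is maximal at $\theta=t$. Prices outside $[\mu,T)$ help neither provider. Finally, $\pi_1=\mathbb E[(t'-t)^+]\le\mu$. ∎

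In all three benchmark equilibria, users pay at most twice the total cost.

## 4 Profit Analysis with One Innovative Provider

We begin with three lemmas on the structure of equilibria.

**Lemma 1.** *In every BNE, ties have probability zero and $\pi_1,\pi_2\ge0$. For $\alpha$-almost every line $\rho$ and $G$-almost every price $x$, which we call* played*,*
$$\pi_1=\mathbb E_t[(\rho-t)S(\rho)],\qquad \pi_2=\mathbb E[(x-\gamma t)\mathbf 1_{X>x}].\tag{1}$$
*Moreover,*
$$(x-\mu)S(x)\le\pi_1\ \text{ for all }x,\qquad \mathbb E[(x-\gamma t)\mathbf 1_{X>x}]\le\pi_2\ \text{ for all }x<v,\tag{2}$$
*and consequently*
$$xS(x)\le\Lambda\ \text{ for all }x,\qquad xH(x)\le B\ \text{ for all }x<v.\tag{3}$$

*Proof.* If ties have positive probability, both providers have an atom at the same constant price $x$. With the lines $x+\eta(t-x)$, $\eta\downarrow0$, provider 1 can obtain exactly the types $t<x$ in this tie. Up to null sets, this is his unique best division, so $\sigma$ must select it. If $x<T$, provider 2 then makes a loss in the tie and gains by raising his price slightly. If $x\ge T$, he earns zero in the tie and gains by undercutting, as $x>\gamma\mu$. Both are contradictions, and (1) follows.

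The strategies $\rho(t)=t$ and $p=\gamma T$ never lose money. Deviating to a constant price $x$ gives (2) outside the countably many atoms, and right-continuity gives it at the atoms. ∎

We will repeatedly split provider 1's profit as
$$\mathbb E_t[(\rho-t)S(\rho)]=\mathbb E_t[(\rho-\mu)S(\rho)]+\mathbb E_t[(\mu-t)S(\rho)].\tag{4}$$
The first term is at most $\pi_1$ by (2). We call the second the *selection gain*. It is at most $d$. It is nonpositive if $b\le0$, because $S(\rho(t))$ is then nondecreasing in $t$.

**Lemma 2.** *In every BNE, $\pi_2\le\pi_1+\mu$ and $\sqrt B\ge\sqrt\Lambda-\sqrt\mu$.*

*Proof.* If $\pi_2>0$, every played price is at least $\pi_2$. Thus $S(x)=1$ for $x<\pi_2$, and (2) gives the first claim.

For the second, let $x=\Lambda-\sqrt{\Lambda\mu}$, so that $0\le x\le\pi_1<v$. Provider 1 earns at most $x$ from a user quoted at most $x$, and at most $\Lambda$ from any other. Hence $\pi_1\le x+(\Lambda-x)H(x)$, that is, $H(x)\ge1-\sqrt{\mu/\Lambda}$. By (3), $B\ge xH(x)\ge(\sqrt\Lambda-\sqrt\mu)^2$. ∎

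**Lemma 3.** *Consider a bounded BNE with $\pi_1,\pi_2>0$. Let $h=\Pr(X\ge\bar p)$. Let $\mathcal L$ be the set of played lines that quote at least $\bar p$ to a positive mass of users, and let $q=\alpha(\mathcal L)$. Then $h,q>0$ and*
$$\pi_2\le\bar ph,\tag{5}$$
$$\pi_1h\le\mathbb E[\mathbf 1_{\mathcal L}\,(\mu-t)S(X)]\le qd,\tag{6}$$
$$H(\bar py/T)\ge q\,Q(\mu+y)\quad\text{for }0<y<T-\mu.\tag{7}$$

*Proof.* Played prices satisfy $\pi_2\le xH(x)$. Letting them tend to $\bar p$ gives (5), so $h>0$ and $q>0$.

Since $S$ vanishes on $[\bar p,\infty)$, the first term in (4) is at most $\pi_1\Pr_t(\rho<\bar p)$. The selection gain of a played line is therefore at least $\pi_1\Pr_t(\rho\ge\bar p)$. Integrating over $\mathcal L$ gives (6).

It also follows that every $\rho\in\mathcal L$ has $b>0$, so $\rho(T)\ge\bar p$. Furthermore, $\rho(\mu)>0$. Otherwise, the types below $\mu$ would yield no profit and those above at most $\pi_1$ each, for a total of less than $\pi_1$. By linearity, $\rho(t)>\bar py/T$ for all $t>\mu+y$, which gives (7). ∎

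### 4.1 Equilibria Exist

**Theorem 1.** *For every $F$, every $\gamma\ge1$ and every $v\in[\gamma T,\infty]$, there is a bounded BNE.*

*Proof.* The case $\gamma\mu\ge T$ was settled in Section 2.2. Choose $\eta>0$ with $\pi_0:=\eta F(\mu-\eta)>0$. Against prices of at least $\mu$, the line $t+\eta$ earns at least $\pi_0$. Let $\omega(s)$ be the largest mass of a type interval of length $s$, so $\omega(s)\to0$ as $s\to0$. Against prices in $(0,y]$, a line with slope $b>0$ earns at most
$$y\,\omega(y/b).\tag{8}$$

*Finite cap.* Choose $L\ge1$ with $v\,\omega(v/L)<\pi_0$. Restrict the strategies to $p\in[\gamma\mu,v]$ and $(a,b)\in[-LT,v+1]\times[0,L]$.

We use the following theorem of Simon and Zame [1990]. Suppose the strategy spaces are compact metric spaces, and the payoff correspondence is bounded and upper hemicontinuous with nonempty, compact, convex values. Then some measurable selection from it has a mixed equilibrium. Here, profits are continuous away from ties. At a tie, the profits of all fractional divisions form a compact convex set containing all limits of nearby profits. So the restricted game has an equilibrium, and it satisfies $\pi_1\ge\pi_0$ and $\pi_2\ge0$.

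Assign ties below $\gamma\mu$ to provider 1. We check the excluded deviations.

- A price $p<\gamma\mu$ attracts an upper interval of types and earns at most zero.
- A line with $b>L$ earns less than $\pi_0$, by (8).
- An excluded line with $0\le b\le L$ attracts nobody or is negative on $[0,T]$.
- In particular, no constant price helps provider 1, so $(x-\mu)S(x)\le\pi_1$ for all $x$. By (4), lines with $b<0$ then earn at most $\pi_1$.

We thus have a BNE with cap $v$.

*No cap.* We show that in the equilibria just constructed, $X$ is bounded above independently of $v>\gamma T$. For large $v$, prices above $v$ then attract nobody, and the cap can be removed.

If $\pi_2=0$, then (2) gives $X\le\gamma T$ almost surely. If $\pi_2>0$, it suffices to bound $\bar p$. Indeed, (8) then bounds the played slopes, and every played line takes some value below $\bar p$.

Suppose that $\pi_2>0$ and $\bar p\to\infty$ along a sequence of caps. Put $y=(T-\mu)/2$ and $x=\bar py/T$. Eventually $x\ge2\gamma T$, so (2) and (5) give $xH(x)/2\le\pi_2\le\bar ph$. By (7), $q\le Kh$ for the constant $K=2T/(yQ(\mu+y))$. Now (6) shows that $\Lambda\le Kd+\mu$ and
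$$\pi_0\le K\mu\,\sup_{\rho\in\mathcal L}\mathbb E_t[S(\rho)].\tag{9}$$

Let $\rho\in\mathcal L$ and $r=\sqrt{\bar p}$. Where $\rho>r$, we have $S(\rho)\le\Lambda/r$. Types with $\rho<-r$ are always served, at a loss of at least $r$, so their mass is at most $\Lambda/r$. If some type has $|\rho|\le r$, then $b\ge(\bar p-r)/T$, so these types have mass at most $\omega(2rT/(\bar p-r))$. The right side of (9) therefore tends to zero, a contradiction. ∎

### 4.2 Markets in Which Every Equilibrium is Expensive

Take any distribution $F_0$ with a density on $[0,1]$, with mean $\mu_0$ and variance $V$. Fix
$$\epsilon=V/10^5,\qquad M\ge300/\epsilon^2,\qquad c=\epsilon^2/(4M).$$
For $0<\delta\le1/2$, let $T=M/\delta$. In the market $\mathcal M_\delta$, a user is *ordinary* with probability $1-\delta$, and her type is drawn from $F_0$. Otherwise she is *volatile*, and her type is uniform on $[T/2,T]$. The cap is any $v\in[2T/\delta,\infty]$. For every $\delta$,
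$$3M/4\le\mu\le M.$$
In particular, $\gamma\mu<T$ implies $v\ge\gamma T$.

**Theorem 2.** *Let $\gamma\ge1$ and $\gamma\mu<T$. In every BNE of $\mathcal M_\delta$, bounded or not, $\pi_1+\mu\ge2cT$.*

*Proof.* Suppose that $\Lambda<2cT=\epsilon^2/(2\delta)$. We will show that provider 1 rarely plays a steep line, and then that some steep line is a profitable deviation.

Let $\mathbb E_0$ and $\mathbb E_1$ denote expectations over ordinary and volatile types. Put $\delta'=\delta/(1-\delta)$, so that $\delta'\Lambda\le\epsilon^2$. With $\tilde\pi=\pi_1/(1-\delta)$ and $u(\rho)=\mathbb E_0[(\rho-t)S(\rho)]$, every nonconstant line satisfies
$$\tilde\pi\ge u(\rho)+\delta'\,\mathbb E_1[(\rho-t)S(\rho)].\tag{10}$$
Every played line satisfies this with equality. By (3), the last term is at most $\epsilon^2$.

Define
$$A=\sup_x\,(x-\mu_0)S(x)\in[0,\Lambda],\qquad W(x)=A-(x-\mu_0)S(x)\ge0.$$
Thus $W(x)$ is the loss from quoting $x$ to an average ordinary user, and
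$$u(\rho)=A-\mathbb E_0[W(\rho)]+\mathbb E_0[(\mu_0-t)S(\rho)].\tag{11}$$
The last term is at most $\mathbb E_0[(\mu_0-t)^+]\le1/4$. Finally, let
$$w=\mathbb E[W(X)\mid\text{ordinary}],\qquad \bar w=\mathbb E[\min\{W(X),A\}]\le w+\epsilon^2.$$
Since $A<1/\delta$, all prices at which we apply (2) or (3) to provider 2 are below $v$.

*Step 1: Provider 1 earns nearly $A$.* For $x\ge1$, consider $\rho(t)=x-\epsilon(1-t)$. On $[0,1]$ we have $t\le\rho(t)\le x$, so $u(\rho)\ge(x-\mu_0)S(x)-\epsilon$. For volatile types, $\rho(t)\ge\epsilon t$, so $tS(\rho(t))\le\Lambda/\epsilon$. By (10), $\tilde\pi\ge(x-\mu_0)S(x)-2\epsilon$. For $x<1$ we have $(x-\mu_0)S(x)\le1$. Hence
$$\tilde\pi\ge A-1,\qquad\text{and}\qquad\tilde\pi\ge A-2\epsilon\ \text{ if }A>1.\tag{12}$$

*Step 2: Prices are of order $A$.* We show that
$$A\ge10^4,\qquad B\le68A,\qquad H(4A)\ge1/200.\tag{13}$$
Let $z$ be the probability that a volatile user joins provider 1. Averaging (10) and (11) over played lines gives
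$$A-1\le\tilde\pi\le A-w+\tfrac14+\epsilon^2-Mz/2.$$
Thus $w\le2$, $\bar w\le3$ and $z\le4/M$.

By Markov's inequality, the prices $x$ with $\Pr(X\le x\mid\text{volatile})>1/2$ have $G$-probability at most $8/M<1/16$. The prices with $S(x)\le1/8$ and $S(x-)\ge1/16$ have probability at least $1/16$, since they include the quantiles of $G$ between $7/8$ and $15/16$. So some played price $p^*$ satisfies
$$\Pr(X>p^*\mid\text{volatile})\ge\tfrac12,\qquad S(p^*)\le\tfrac18,\qquad S(p^*-)\ge\tfrac1{16}.$$
By (1),
$$p^*H(p^*)\ge\pi_2+\gamma M/4\ge\max\{B,M\}/4.$$
In particular, $p^*\ge\max\{B,M\}/4\ge17$, and so $A\ge(p^*-1)/16\ge p^*/17$. This proves the first two claims of (13).

We have $W\ge A/2$ both on $(-\infty,A/2]$ and on $(p^*,4A]$. As $\bar w\le3$, each of these sets contains $X$ with probability at most $6/A$. The first set gives $B\ge(A/2)H(A/2)\ge0.49A$, and therefore
$$H(p^*)\ge\frac{B}{4p^*}\ge\frac{0.49}{68}>\frac1{140}.$$
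The second gives $H(4A)\ge1/140-6/A\ge1/200$.

*Step 3: Steep lines are rare, so $\bar w$ is small.* Let $S_0(x)=A/\max\{A,x-\mu_0\}$. This function is nonincreasing and $1/A$-Lipschitz. Checking $x-\mu_0\le A$ and $x-\mu_0>A$ separately gives $0\le S_0-S\le W/A$. For independent ordinary types $t,t'$, define
$$g(\rho)=\mathbb E_0[(\mu_0-t)S_0(\rho)]=\tfrac12\,\mathbb E\big[(t-t')\big(S_0(\rho(t'))-S_0(\rho(t))\big)\big].$$
Since $|\mu_0-t|\le1$ and $A\ge2$, equation (11) yields
$$A+g(\rho)-\tfrac32\mathbb E_0[W(\rho)]\ \le\ u(\rho)\ \le\ A+g(\rho)-\tfrac12\mathbb E_0[W(\rho)].\tag{14}$$
We always have $g(\rho)\le1/4$. If $b\le\epsilon A$, then $g(\rho)\le\epsilon V\le\epsilon/4$.

Consider a played line with $b>\epsilon A$. It has $u(\rho)\ge\tilde\pi-\epsilon^2>0$, so $\rho(1)>0$. It therefore quotes more than $\epsilon A(T/2-1)\ge\epsilon AT/4$ to all volatile users. Applying (3) at the price $\epsilon AT/4$ gives
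$$\alpha(b>\epsilon A)\le\frac{4B}{\epsilon AM}\le\frac{272}{\epsilon M}\le\epsilon.$$
The average of $g$ over played lines is thus at most $\epsilon/2$. By (10), (12) and (14), $A-2\epsilon\le\tilde\pi\le A+\epsilon-w/2$. Consequently,
$$\tilde\pi\le A+\epsilon,\qquad\bar w\le7\epsilon.\tag{15}$$

*Step 4: $W$ is small on average over a long interval.* For a played price $p$ and $p<x\le4A$, (1) and (2) give
$$pH(p)=\pi_2+\gamma\mathbb E[t\mathbf 1_{X>p}]\ge\pi_2+\gamma\mathbb E[t\mathbf 1_{X>x}]\ge xH(x).$$
Taking $x=4A$ shows that $\underline p=\min\operatorname{supp}G$ is at least $A/50$. Also, $\underline p\le\mu_0+A$ by the definition of $A$.

Played prices are dense in the support. Passing to limits, $p\Pr(X\ge p)\ge xH(x)$ for every $p\in\operatorname{supp}G$ and $p<x\le4A$. Thus $\Pr(p\le X\le x)\ge(x-p)H(x)/p$. Using (13) and approaching $x$ from below, we obtain
$$\Pr(p\le X<x)\ge\frac{x-p}{800A}.\tag{16}$$

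For $0<\lambda<A$, let $U_\lambda=\{x\in[\underline p,4A):W(x)>\lambda\}$. As $W$ is right-continuous, the components of $U_\lambda$ are countably many nondegenerate intervals. Let $x\in U_\lambda$, and let $p$ be the largest support point not exceeding $x$. Then $S$ is constant on $[p,x]$, so $W$ is nonincreasing there and $[p,x]\subseteq U_\lambda$.

The left endpoint of each component therefore lies in the closed set $\operatorname{supp}G$. By right-continuity, $W\ge\lambda$ at that endpoint. Summing (16) over the components gives
$$\Pr(W(X)\ge\lambda)\ge\frac{|U_\lambda|}{800A}.$$
The interval $J=[\mu_0+A,\mu_0+3A]$ lies in $[\underline p,4A)$, and $W\le A$ on $J$. Integrating over $\lambda$ yields
$$\frac1A\int_JW(x)\,dx\le800\,\bar w\le5600\,\epsilon.\tag{17}$$

*Step 5: A steep line is profitable.* For $r\in[1,2]$, let $\rho_r(t)=\mu_0+A(r+t)$. This line never prices below cost, so $\tilde\pi\ge u(\rho_r)$ by (10). Its quotes to ordinary users lie in $J$, and
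$$g(\rho_r)=\tfrac12\,\mathbb E\Big[\frac{(t-t')^2}{(r+t)(r+t')}\Big]\ge\frac V9.$$
By (17), $\int_1^2\mathbb E_0[W(\rho_r)]\,dr\le5600\epsilon$. Averaging (14) over $r$ and using (15), we get
$$A+\epsilon\ge A+V/9-8400\epsilon.$$
Thus $V\le75609\,\epsilon<V$, a contradiction. ∎

**Corollary 1.** *Let costs be identical and $\delta\le c/8$. In every BNE of $\mathcal M_\delta$,*
$$\min\{\pi_1,\pi_2\}\ge cT\ge(c/\delta)\,\mu.$$

*Proof.* Theorem 2 gives $\Lambda\ge2cT\ge16\mu$. Hence $\pi_1\ge\Lambda/2$, and Lemma 2 gives $\pi_2\ge\Lambda-2\sqrt{\Lambda\mu}\ge\Lambda/2$. ∎

Since $c$ does not depend on $\delta$, the markup is unbounded, even though the providers sell the same product at the same cost.

The corollary also confirms that a provider may want to stay conservative. Suppose the providers first choose whether to innovate, and play a pure equilibrium if they choose alike. In these markets, equal choices earn zero and different choices earn at least $cT$ each. Exactly one provider then innovates in every pure equilibrium of the adoption stage.

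### 4.3 Upper Bounds

We now show that the construction leaves little room for improvement. Let $R=\sup_{y>0}yQ(\mu+y)$.

**Theorem 3.** *Let costs be identical.*

1. *If $v<\infty$, every BNE satisfies $\max\{\pi_1,\pi_2\}\le7\sqrt{v\mu}$.*
2. *For any $v$, every bounded BNE satisfies $\max\{\pi_1,\pi_2\}\le5Td/R\le10\,T\,(1+\ln(T/d))$.*

*Proof.* Lemma 2 gives $\pi_2\le\pi_1+\mu$ and $\Lambda\le2B+2\mu$, that is, $\pi_1\le2\pi_2+3\mu$. If $\pi_2\le\mu$, both profits are at most $5\mu$. This suffices, because $\mu\le T\le v$ and, by Markov's inequality, $R\le d$. So assume $\pi_2>\mu$. Then $\pi_1>0$ and Lemma 3 applies.

For part 1, (5) and (6) give $\pi_1\pi_2\le\bar pd\le v\mu$. Hence $\pi_2\le\mu+\sqrt{v\mu}$ and $\pi_1\le5\mu+2\sqrt{v\mu}$.

For part 2, let $0<y<T-\mu$ and $x=\bar py/T$. By (3) and (5), $xH(x)\le2\pi_2\le2\bar ph$. Together with (7), this gives $qR\le2Th$. By (6), $\pi_1\le2Td/R$, and so $\pi_2\le3Td/R$.

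It remains to bound $d/R$. We have
$$d=\int_0^TQ(\mu+y)\,dy\le\int_0^T\min\{1,R/y\}\,dy=R\,(1+\ln(T/R)).$$
Since $\ln(d/R)\le d/(2R)$, it follows that $d/R\le2+2\ln(T/d)$. ∎

In $\mathcal M_\delta$ with $v=2T/\delta$, we have $\sqrt{v\mu}\le\sqrt2\,T$. By Corollary 1, part 1 is therefore tight up to a constant factor for all large ratios $v/\mu$. This holds even for the smaller of the two profits in the least profitable equilibrium.

In the markets of Corollary 1, we also have $M/4\le R\le d\le M$. All their bounded equilibria thus have both profits in $[cT,20T]$, with or without a cap. For general distributions and no cap, a gap of order $1+\ln(T/d)$ remains.

## 5 Welfare Analysis

Social welfare is the negative of the expected total cost $C$. With two conservative providers, a cheapest provider serves everybody in pure equilibrium, so $C=\mu$ [Dierks and Seuken, 2020, Corollary 3]. For our costs, this is optimal. We now determine how much a single innovator can raise the cost.

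**Theorem 4.**

1. *For every $F$, $\gamma\ge1$ and $v\ge\gamma T$, some BNE has $C\le T$.*
2. *Let $1\le\gamma\le c/(50\delta)$. In every BNE of $\mathcal M_\delta$, provider 2 serves at least $2/5$ of the users in expectation, and $C\ge\mu+\frac25(\gamma-1)\mu$. For $\gamma=c/(50\delta)$, this gives $C\ge cT/200$.*

*Proof.* If $\gamma\mu\ge T$, the BNE from Section 2.2 has $C=\mu$. Otherwise, a BNE exists by Theorem 1, and every allocation costs at most $\gamma\mu<T$. This proves part 1.

For part 2, we have $\gamma\mu\le cT/50<T$, so Theorem 2 gives $\Lambda\ge100\gamma\mu$. By Lemma 2, $\pi_2\ge0.81\Lambda-\gamma\mu\ge0.8\Lambda$. By (1) and (3), every played price satisfies
$$H(p)\ge\pi_2/p\ge\pi_2S(p-)/\Lambda.$$
The mean of $S(p-)$ under $G$ is at least $1/2$. Hence provider 2's expected market share $s$ is at least $2/5$.

By (4), played lines have nonnegative selection gain, so $\mathbb E[t(1-S(X))]\ge\mu s$. Therefore
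$$C=\mu+(\gamma-1)\,\mathbb E[t(1-S(X))]\ge\mu+\tfrac25(\gamma-1)\mu.$$
This is at least $\frac25\gamma\mu\ge\frac3{10}\gamma M$, which gives the last claim. ∎

The worst-case ratio between the cost of the best equilibrium and the cost under fixed prices is thus $\Theta(T/\mu)$. In particular, the welfare guarantee for two innovators does not extend to a single innovator within any constant factor.

## 6 Numerical Example

Theorem 2 covers all equilibria but needs extreme parameters. We now give one explicit equilibrium of a less extreme capped market with identical costs.

Let $Q(t)=(1+t)^{-1.001}$ for $0\le t\le\bar t=10^5-1$. Spread the remaining mass $\delta=10^{-5.005}$ of volatile users uniformly over $[1.5\cdot10^6,\,2\cdot10^6]$. Then $\mu\approx27.8$. Provider 1 plays the single line
$$\rho^*(t)=1000+1001\,t.$$
The cap is $v=\rho^*(\bar t)$, and provider 2 charges $\min\{\rho^*(t'),v\}$ for an independent type $t'$.

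For $0\le\theta\le\bar t$, provider 2's profit at the price $\rho^*(\theta)$ has derivative $1001Q(\theta)-1000(1+\theta)f(\theta)=0$ in $\theta$. All these prices therefore earn $1000-\mu$, and lower prices earn less.

For provider 1, write any line as $\rho^*(\theta(t))$ with $\theta(\cdot)$ affine. For $0<\theta<\bar t$, his profit from quoting $\rho^*(\theta)$ to type $t$ has derivative $(t-\theta)f(\theta)$. It increases for $\theta<0$ and is zero for $\theta>\bar t$. So $\rho^*$ is optimal for every type below $\bar t$. A deviation can gain only on volatile users, and it gains at most $1000\delta<0.01$ there. There are three cases.

- If $\theta\ge2$ throughout $[0,1]$, he loses at least $F(1)\int_1^2(s-1)f(s)\,ds>0.03$ on these types.
- If $\theta\le3$ throughout $[7,15]$, he loses at least $(Q(7)-Q(15))\int_3^7(7-s)f(s)\,ds>0.018$ on these types.
- Otherwise, $\theta(\cdot)$ has slope above $1/15$ and $\theta(15)>3$, so he wins no volatile users.

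We thus have a BNE, with $\pi_1\approx999$ and $\pi_2\approx972$. Users pay about 72 times the cost of serving them, compared with at most twice the cost in the benchmarks of Section 3.

## 7 Conclusion

We have shown that when exactly one of two identical providers adopts linear variance-based prices, a vanishing fraction of volatile users can set the price level for the whole market in every equilibrium. With unequal costs, the resulting welfare loss can exceed any constant factor. In our identical-cost markets, an equilibrium with low markups returns if the second provider also innovates, or if the innovator may use nonlinear prices. Our analysis covers two providers with costs proportional to average variance. It remains open whether the logarithm in Theorem 3 is needed, and how small the volatile users' share of the total cost can be before the effect disappears.
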